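# Sharp Regret Bounds for Thompson Sampling in Nonlinear Control Problems: The Critical Dimension Is Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling (TS) controls an unknown system by drawing a plausible model and acting optimally for it. With continuous states, its frequentist analysis has been largely confined to linear quadratic (LQ) problems. We study the infinite-horizon control of nonlinear systems with an $n$-dimensional state, Gaussian noise, dynamics that are linear in bounded features, and a known bounded cost. Neither the features nor the cost need be smooth or convex. We prove that TS with a fresh draw at every step has worst-case regret $\widetilde\Theta(T^{\max\{1/2,\,1-2/n\}})$, so it is rate-optimal if and only if $n\le 4$. More generally, for $n\ge2$, the best worst-case regret attainable by planning on $N$ drawn parameters is $\widetilde\Theta(\sqrt T+TN^{-2/n})$. The lower bound holds for every sampling rule that does not consult the cost, and Gaussian sampling attains it. The per-step updates that Abeille & Lazaric (2018) showed to be harmless in scalar LQ problems are therefore indispensable in dimension four. The proof replaces the probability of optimism, which can vanish here, by a one-sided Sobolev inequality. It also gives $\widetilde O(\sqrt T)$ regret for generic costs in every dimension.

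## 1. Introduction

A learning controller has two standard ways to explore. It can search a confidence set for the most favourable model, or it can draw a model at random and plan for it. The second approach, Thompson sampling (TS), needs only an ordinary planner and is often preferred in practice. For instance, Kakade et al. (2020) prove a $\sqrt T$ regret bound for an optimistic algorithm in nonlinear control, but run TS in their experiments. We ask whether this substitution is free.

For linear quadratic (LQ) control, the evidence is that it is. Abeille & Lazaric (2017) obtained frequentist regret $\widetilde O(T^{2/3})$ for one-dimensional states. Abeille & Lazaric (2018) improved this to $\widetilde O(\sqrt T)$ by showing that the model can be redrawn at every step, and argued that the restriction to dimension one is only technical. Kargin et al. (2022) reached $\widetilde O(\sqrt T)$ in every dimension, using an initial phase of additional exploration.

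For nonlinear systems, frequentist bounds are known for optimism (Kakade et al., 2020; Sukhija et al., 2024), for randomized rewards (Wang & Li, 2023), and for sampling combined with injected excitation (Muehlebach et al., 2025). The general bounds we know of for sampling the dynamics alone are Bayesian (Osband & Van Roy, 2014; Chowdhury & Gopalan, 2019; Flynn et al., 2026). Wang & Li (2023) ask whether randomizing the model yields optimal worst-case regret. The known failures of TS in bandits (Hamidi & Bayati, 2020; Zhang, 2022) do not settle this, since they concern particular sampling distributions.

In this paper, we answer the question for systems with bounded features and Gaussian noise. The answer depends on the state dimension $n$ and on the total number $N$ of parameters drawn. For $n\ge2$, the optimal worst-case regret of sampling and planning is

$$\widetilde\Theta\big(\sqrt T+T\,N^{-2/n}\big).$$

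Up to logarithms, $T^{n/4}$ draws are thus necessary and sufficient for $\sqrt T$ regret. With one draw per step, TS achieves this rate on the whole class when $n\le4$. When $n\ge5$ it does not, and no change of prior or variance made without consulting the cost can repair it. We also show that the obstruction is exceptional: in every dimension, TS has $\widetilde O(\sqrt T)$ regret for generic costs.

## 2. Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\|A\|_V=\|V^{1/2}A\|$. The closed ball of centre $y$ and radius $r$ is $\mathbb B(y,r)$, and $v_n$ is the volume of the unit ball of $\mathbb R^n$. Constants $C,C_0,c_0,\dots$ are positive and depend only on $n$ and on the bound $S$ below. We write $X\lesssim Y$ for $X\le CY$.

**The control problem.** At time $t\ge1$, the state $x_t\in\mathbb R^n$ and control $u_t\in\mathcal U$ produce the cost $c(x_t,u_t)$ and the next state

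$$x_{t+1}=\theta_*^{\mathsf T}\phi(x_t,u_t)+\epsilon_{t+1},\qquad \theta_*\in\mathbb R^{d\times n}.\tag{1}$$

This is the finite-dimensional case of the model in Kakade et al. (2020). We set $\phi_t=\phi(x_t,u_t)$, $\phi_0=0$ and $x_1=\epsilon_1$.

**Assumption 1** (Noise). *The $\epsilon_t$ are independent with law $\mathcal N(0,I)$.*

**Assumption 2** (System). *$\mathcal U$ is a compact metric space, possibly finite. The maps $\phi$ and $c$ are Borel in $x$ and continuous in $u$, with $\|\phi\|\le1$ and $|c|\le1$. Moreover, $\|\theta_*\|\le S$ for a known $S\ge1$.*

Let $B=S+1$. Fix a smooth saturation $\sigma:\mathbb R^n\to\mathbb B(0,B)$ that equals the identity on $\mathbb B(0,S)$ and has bounded first and second derivatives. Let $P_\mu=\mathcal N(\mu,I)$, with density $\varphi_\mu$, and write $P_\mu f=\int f\,dP_\mu$. Define

$$\nu=\mathcal N(0,\tfrac23I),\qquad a=(2/3)^{n/2}e^{-3B^2/2},\qquad M_\mu=P_\mu-a\nu .$$

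We denote by $\|f\|_\nu$ the $L^2(\nu)$ norm, and we use the two numbers

$$\mathcal Pf=\sup_{\|\mu\|\le B}P_\mu f,\qquad \mathcal Mf=\sup_{\|\mu\|\le B}M_\mu f .$$

**Proposition 1.** *Let $\|\mu\|\le B$.*

1. *$M_\mu$ is a positive measure of mass $1-a$.*
2. *$\varphi_\mu(x)^2/\nu(x)\lesssim e^{-\|x\|^2/8}$. Hence $\mathcal P|f|\lesssim\|f\|_\nu$.*
3. *For bounded Borel $f$, the first and second derivatives of $z\mapsto P_{\sigma(z)}f$ have norm at most $C\|f\|_\infty$.*

*Proof.* We have $\varphi_\mu(x)/\nu(x)=(2/3)^{n/2}\exp(\|x/2+\mu\|^2-3\|\mu\|^2/2)\ge a$. The ratio $\varphi_\mu^2/\nu$ is proportional to $\exp(-\|x\|^2/4+2\langle x,\mu\rangle-\|\mu\|^2)$, and Cauchy–Schwarz completes item 2. Item 3 follows by differentiating the density. ∎

**Proposition 2.** *Let $f$ be bounded and Borel, and let $\ell\ge0$ be Borel. If $f\le\ell+\mathcal Mf$ almost everywhere, then $\mathcal Mf\le\mathcal P\ell/a$ and $\mathcal Pf\le2\mathcal P\ell/a$.*

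*Proof.* Integrating against $M_\mu$ gives $\mathcal Mf\le\mathcal P\ell+(1-a)\mathcal Mf$. Integrating against $P_\mu$ then gives the second claim. ∎

A *model* is a list $\Theta=(\theta^1,\dots,\theta^m)$ of parameters. Its drifts are $\mu_\Theta(x,u,i)=\sigma\big((\theta^i)^{\mathsf T}\phi(x,u)\big)$, and its average-cost optimality equation is

$$J+h(x)=\min_{u\in\mathcal U,\ i\le m}\big\{c(x,u)+P_{\mu_\Theta(x,u,i)}h\big\}.\tag{2}$$

For $m=1$ this is ordinary planning. For $m>1$ the planner also chooses the most favourable parameter at each state, as in Asmuth et al. (2009) and Agrawal & Jia (2017). The next proposition is the classical reduction of average cost to discounted cost (Ross, 1968).

**Proposition 3.** *For each model there is a unique bounded Borel function $h_\Theta$ with*

$$h_\Theta(x)=\min_{u,i}\big\{c(x,u)+M_{\mu_\Theta(x,u,i)}h_\Theta\big\}.\tag{3}$$

*It satisfies $\|h_\Theta\|_\infty\le1/a$ and is Lipschitz in $\Theta$ for the supremum norm. The bounded solutions of Eq. 2 are $J=a\nu(h_\Theta)$ and $h=h_\Theta+\mathrm{const}$. A minimizer $(\pi_\Theta(x),\iota_\Theta(x))$ can be chosen Borel in $(\Theta,x)$.*

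*Proof.* By Prop. 1, the right side of Eq. 3 is a $(1-a)$-contraction that is Lipschitz in $\Theta$ on bounded sets of functions. A solution of Eq. 2, shifted so that $a\nu(h)=J$, solves Eq. 3, and conversely. The objective is Borel in $(\Theta,x)$ and continuous on the compact set of pairs $(u,i)$, so it has a Borel minimizer (Aliprantis & Border, 2006, Thm. 18.19). ∎

We write $h_*,J_*,\pi_*$ for the quantities of the true model $\Theta_*=(\theta_*,\dots,\theta_*)$.

**The learning problem.** The learner knows $\phi$ and $c$, but not $\theta_*$, and interacts with the system along a single trajectory. Its regret is

$$R_T=\sum_{t=1}^T\big(c(x_t,u_t)-J_*\big).$$

For $\delta\in(0,1)$, set

$$L=\log\frac{4nm(T+1)}{\delta},\qquad\lambda=3ndL,\qquad\beta=B\sqrt\lambda.\tag{4}$$

The regularized least-squares estimate is

$$\widehat\theta_t=V_t^{-1}\sum_{s<t}\phi_sx_{s+1}^{\mathsf T},\qquad V_t=\lambda I+\sum_{s<t}\phi_s\phi_s^{\mathsf T}.\tag{5}$$

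Note that $\log(\det V_t/\lambda^d)\le dL$ for $t\le T+1$.

**Proposition 4.** *With probability at least $1-\delta/4$, $\|\theta_*-\widehat\theta_t\|_{V_t}\le\beta$ for all $t\le T$.*

*Proof.* Fix a coordinate $j$. By Thm. 1 of Abbasi-Yadkori et al. (2011), with probability at least $1-\delta/(4n)$, for all $t$,

$$\Big\|\sum_{s<t}\phi_s\epsilon_{s+1}[j]\Big\|^2_{V_t^{-1}}\le\log\frac{\det V_t}{\lambda^d}+2\log\frac{4n}\delta .$$

For $t\le T$, the right sides sum over $j$ to at most $\lambda$. The regularization adds at most $S\sqrt\lambda$ to the error. ∎

**Proposition 5.** *Let $Z_1,\dots,Z_K\in[0,1]$ be an adapted sequence, and let $\bar Z_k$ be the mean of $Z_k$ given the past. Each of the inequalities $\sum\bar Z_k\le2\sum Z_k+2L$ and $\sum Z_k\le2\sum\bar Z_k+L$ holds with probability at least $1-\delta/4$.*

*Proof.* On $[0,1]$, $e^{-z}\le1-z/2$ and $e^z\le1+2z$. Hence $\exp\sum(\bar Z_k/2-Z_k)$ and $\exp\sum(Z_k-2\bar Z_k)$ have mean at most one. Apply Markov's inequality. ∎

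## 3. Thompson Sampling for Nonlinear Control

> **Input:** $T$, $\delta$, a period $\tau$ dividing $T$, a list size $m$
>
> 1. Set $\lambda$ and $\beta$ by Eq. 4.
> 2. **For** $k=1,\dots,T/\tau$, with $t_k=(k-1)\tau$:
>    - Draw $\eta_k^1,\dots,\eta_k^m\in\mathbb R^{d\times n}$ with independent $\mathcal N(0,1)$ entries.
>    - Form the model $\widetilde\Theta_k$ with entries $\widehat\theta_{t_k}+\beta V_{t_k}^{-1/2}\eta_k^i$.
>    - **For** $t\in I_k=\{t_k+1,\dots,t_k+\tau\}$: observe $x_t$, apply $u_t=\pi_{\widetilde\Theta_k}(x_t)$, and update Eq. 5.

Figure 1: Thompson sampling with $N=mT/\tau$ draws (Alg. 1).

We always take $m=1$ or $\tau=1$. The case $\tau>1$ is lazy TS, and the case $m>1$ is optimistic sampling.

For $m=\tau=1$, Alg. 1 is the frequent-update algorithm of Abeille & Lazaric (2018), up to the tuning of $\lambda,\beta$ and two changes. Saturation replaces rejection sampling, and the model is drawn just before the state is observed rather than just after. There is no exploration phase, control noise or bonus. Our lower bound covers a much larger family.

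**Definition 1.** *A* sample-and-plan algorithm with budget $N$ *has two parts. The sampler outputs at most $N$ parameters during the run. What it outputs, and when, may depend on $\phi$, $T$, the past states and controls, and private randomness, but not on $c$. At each step, the planner chooses in any way a nonempty list of the parameters output so far, and applies a minimizing control in Eq. 2 for that list.*

This includes posterior sampling under any prior, variance inflation and update schedule chosen without reference to the cost. It also includes bootstrapped and ensemble estimates of $\theta_*$.

## 4. Theoretical analysis

Asm. 1 and 2 hold throughout, and $\alpha=\min\{1,2/n\}$.

**Theorem 1.** *Let $m=1$ or $\tau=1$, and let $N=mT/\tau$. With probability at least $1-\delta$, Alg. 1 satisfies*

$$R_T\lesssim d^{3/2}L^2\sqrt T+T\Big(\frac{d^2L^2}{N}\Big)^{\alpha}.$$

**Theorem 2.** *Fix $n,d,S,T,N$. For every sample-and-plan algorithm with budget $N$, there is a system on which*

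$$\mathbb ER_T\ge2^{-n/2-4}\,T\,(2N)^{-2/n}-1 .$$

*For every algorithm of any kind, there is a system on which $\mathbb ER_T\ge\sqrt T/8-2$.*

**Corollary 1.** *For fixed $n,d,S$ and $\delta=1/T$, the worst-case expected regret of Alg. 1 is $\widetilde\Theta(\sqrt T+TN^{-\alpha})$, where logarithms of $T$ and $N$ are hidden. For $n\ge2$, no sample-and-plan algorithm with the same budget does better by more than logarithmic factors. In particular, per-step TS has worst-case regret $\widetilde\Theta(T^{\max\{1/2,\,1-2/n\}})$.*

| Draws $N$ | $n\le2$ | $n=3$ | $n=4$ | $n=5$ | $n=8$ |
|---|---|---|---|---|---|
| $T^{1/2}$ | 1/2 | 2/3 | 3/4 | 4/5 | 7/8 |
| $T^{2/3}$ | 1/2 | 5/9 | 2/3 | 11/15 | 5/6 |
| $T$ | 1/2 | 1/2 | 1/2 | 3/5 | 3/4 |

Table 1: Exact worst-case regret exponents of Alg. 1.

The first term of Thm. 1 has the $d^{3/2}\sqrt T$ form known for TS in linear bandits (Agrawal & Goyal, 2013). No term grows with the number of policy switches. In the worst case, it is infrequent switching that costs a power of $T$.

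To locate the obstruction, define the *costate*

$$g(x)=\nabla_\mu P_\mu h_*\big|_{\mu=\theta_*^{\mathsf T}\phi(x,\pi_*(x))}.$$

It is the sensitivity of the future cost to the mean of the next state under optimal control.

**Theorem 3.** *Let $n\ge5$, $m=\tau=1$ and $\mathcal I=\int\|g(x)\|^{4-n}e^{-\|x\|^2/8}dx$. With probability at least $1-\delta$, Alg. 1 satisfies*

$$R_T\lesssim\big(d^{3/2}L^2+dL\sqrt{\mathcal I}\big)\sqrt T .$$

*The condition $\mathcal I<\infty$ is generic in the following sense. For every $\phi$ and $\theta_*$, there is a bounded map $\chi:\mathbb R^n\times\mathcal U\to\mathbb R^n$ such that, whenever $\sup|c|<1$, the cost $c+\langle v,\chi\rangle$ satisfies Asm. 2 and has $\mathcal I<\infty$ for almost every sufficiently small $v\in\mathbb R^n$.*

### 4.1. Challenges and Main Tools

The usual frequentist analysis of TS shows that a draw is optimistic with constant probability. That fails here, even for $n=1$. In the first system of Thm. 2, a parameter is optimistic only if its drift is exactly correct.

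**Regret decomposition.** Let $\Delta(x,u)=c(x,u)+M_{\theta_*^{\mathsf T}\phi(x,u)}h_*-h_*(x)$, so that $0\le\Delta\lesssim1$. Since $M_\mu h_*=P_\mu h_*-J_*$,

$$R_T=\sum_{t=1}^T\Delta(x_t,u_t)+\sum_{t=1}^T\big(h_*(x_{t+1})-P_{\theta_*^{\mathsf T}\phi_t}h_*\big)+h_*(x_1)-h_*(x_{T+1}).\tag{6}$$

The second sum is a martingale with bounded increments. We bound the first sum block by block. Until Lem. 5, we fix a block, condition on everything before its draw, and drop the index $k$.

**Definition 2.** *The* width *is $w(x,u)=\beta\|\phi(x,u)\|_{V^{-1}}\le B$. For a model $\Theta$, let*

$$w_\Theta(x)=w(x,\pi_\Theta(x)),\qquad w^i_\Theta(x)=w_\Theta(x)\,\mathbb 1\{\iota_\Theta(x)=i\}.$$

*For $f\ge0$, write $[f](x)=f(x)+\|f\|_\nu$. With $\gamma=\sqrt{(n+1)d}+\sqrt{2L}+6$, define*

$$\mathcal E=\big\{\Theta:\max_i\|\theta^i-\widehat\theta\|_V\le\gamma\beta\big\},\qquad\mathcal G=\big\{\Theta:\tau\|w_\Theta\|_\nu^2\le B^2\big\},$$

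$$\rho=\mathbb E\min\big\{B^2,\tau\|w_{\widetilde\Theta}\|_\nu^2\big\},\qquad q=\mathbb P(\widetilde\Theta\notin\mathcal G),\qquad D(x)=\sup_{\Theta\in\mathcal E}h_\Theta(x)-h_*(x).$$

Here $\rho$ measures the information that the block is expected to collect, and $D$ measures how pessimistic a plausible model can be. The function $D$ is bounded and Borel by Prop. 3. We have $q\le\rho$, and $q=0$ when $\tau=1$. Together with Gaussian concentration of the norm, this gives

$$q\le\frac\rho m,\qquad\mathbb P\Big(\max_i\|\eta^i\|>\gamma-6\Big)\le me^{-L}\le\frac1{4T}.\tag{7}$$

The first lemma bounds the value function from above around a model, in terms of the width of that model's own policy.

**Lemma 1.** *(a) For $\Theta,\Theta'\in\mathcal E$, $\ h_{\Theta'}-h_\Theta\lesssim\gamma[w_\Theta]$.*

*(b) Fix a model $\Theta$, an index $i$ and a unit vector $e\in\mathbb R^d$. Let $\Theta_z$ be obtained by adding $\beta V^{-1/2}ez^{\mathsf T}$ to $\theta^i$. For each $x$, there is $p(x)\in\mathbb R^n$ such that, for all $z\in\mathbb R^n$,*

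$$h_{\Theta_z}(x)\le h_\Theta(x)+\langle p(x),z\rangle+C[w_\Theta^i](x)\|z\|^2 .$$

By (b), the value can curve upwards sharply only at models whose policies are informative. So if little information is expected, the value cannot have a deep well, unless the well is very narrow. The next lemma quantifies this. Set $\Lambda(r)=\log(2/r)$ for $n\le4$, and $\Lambda(r)=r^{2-n/2}$ for $n\ge5$.

**Lemma 2.** *Let $F$ and $\omega\ge0$ be real Borel functions on $\mathbb B=\mathbb B(0,6)\subset\mathbb R^n$, and let $\kappa>0$. Suppose that for each $y\in\mathbb B$ there is a vector $p_y$ with*

$$F(y')\le F(y)+\langle p_y,y'-y\rangle+\kappa\,\omega(y)\|y'-y\|^2\quad\text{for all }y'\in\mathbb B .$$

*Let $0<r\le1$ and $\|\bar y\|\le2$. Let $G\subset\mathbb B$ be Borel, with $\mathrm{vol}(\mathbb B\setminus G)\le v_nr^n/4$ and $\int_G\omega^2\le s^2$ for some $s\ge0$. Then some $y\in\mathbb B$ satisfies*

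$$\omega(y)\lesssim s,\qquad F(y)\le\sup_{\mathbb B(\bar y,r)}F+C\kappa s\Lambda(r).$$

This is a one-sided counterpart of the Sobolev embedding $W^{2,2}\subset C^0$, which holds exactly when $n<4$. Abeille & Lazaric (2017; 2018) use a Poincaré inequality to turn small average gradients into small *average* deviations of the value. Using second derivatives lets us reach a *prescribed point*, where the drawn drift is the true one.

**Lemma 3.** *Suppose $\|\theta_*-\widehat\theta\|_V\le\beta$. There are constants $C_0\ge1$ and $c_0$, and a Borel function $s\ge0$ with $\|s\|^2_\nu\le16\rho/\tau$, such that for every $x$ and every $r\in(0,1]$ with $r^n\ge C_0q$,*

$$D(x)\le\mathcal MD+C\Big(\gamma s(x)+\frac{\Lambda(r)}{\sqrt m}s(x)+r^2\,\mathbb 1\{r>c_0\|g(x)\|\}\Big).$$

The last two lemmas convert pessimism into regret and bound the total information.

**Lemma 4.** *If $\|\theta_*-\widehat\theta\|_V\le\beta$, then*

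$$\frac1\tau\,\mathbb E\sum_{t\in I}\Delta(x_t,u_t)\lesssim\mathcal PD+\gamma\sqrt{\rho/\tau}+q+\frac1T .$$

**Lemma 5.** *With probability at least $1-\delta/4$, $\ \sum_k\rho_k\lesssim d^2L^2$.*

## 5. Proof

### 5.1. Bounding the variations of the value function

**Proof of Lem. 1.** Freeze the decisions of $\Theta$. For any model $\Theta'$, define the positive operator

$$(Q_{\Theta'}f)(x)=M_{\mu_{\Theta'}(x,\pi_\Theta(x),\iota_\Theta(x))}f .$$

Abbreviate $Q=Q_\Theta$, $Q'=Q_{\Theta'}$, $h=h_\Theta$ and $h'=h_{\Theta'}$. The frozen decisions attain the minimum in Eq. 3 for $\Theta$ and are feasible for $\Theta'$. Therefore

$$h'-h\le(Q'-Q)h+Q'(h'-h).\tag{8}$$

(a) The arguments of $\sigma$ in $Q$ and $Q'$ differ by at most $2\gamma w_\Theta(x)$. By Prop. 1,

$$|(Q'-Q)f|\lesssim\gamma\|f\|_\infty w_\Theta.\tag{9}$$

Thus $h'-h\le C\gamma w_\Theta+\mathcal M(h'-h)$. Props. 1 and 2 bound the last term by $C\gamma\|w_\Theta\|_\nu$.

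(b) Take $\Theta'=\Theta_z$. The argument of $\sigma$ moves by $\zeta(x)z$, where

$$\zeta(x)=\beta\,e^{\mathsf T}V^{-1/2}\phi(x,\pi_\Theta(x))\,\mathbb 1\{\iota_\Theta(x)=i\},\qquad|\zeta|\le w^i_\Theta\le B .$$

Taylor's formula and Prop. 1 give

$$(Q'-Q)h\le\langle b,z\rangle+Cw^i_\Theta\|z\|^2,$$

where the Borel vector field $b$ does not depend on $z$ and $\|b\|_\infty\lesssim1$. Let $p=\sum_{j\ge0}Q^jb$, so that $p=b+Qp$ and $\|p\|_\infty\lesssim1$. For $f=h'-h-\langle p,z\rangle$, Eq. 8 yields

$$f\le Cw^i_\Theta\|z\|^2+(Q'-Q)\langle p,z\rangle+Q'f .$$

By Prop. 1, the middle term is also at most $Cw^i_\Theta\|z\|^2$. Hence $f\le Cw^i_\Theta\|z\|^2+\mathcal Mf$, and Props. 1 and 2 conclude as in (a). ∎

**Proof of Lem. 2.** Let $r_j=2^jr$, and let $k\ge0$ be the index with $r_k\in[1,2)$. Any subset of $\mathbb B$ of volume at least $v_nr_j^n/2$ meets $G$ in volume at least $v_nr_j^n/4$. It therefore contains a point $y_j$ with

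$$\omega(y_j)\le2v_n^{-1/2}s\,r_j^{-n/2}.\tag{10}$$

Choose such a point $y_0$ in $\mathbb B(\bar y,r)$. For $j<k$, choose such a point $y_{j+1}$ in the half-ball

$$\{y':\|y'-y_j\|\le r_{j+1},\ \langle p_{y_j},y'-y_j\rangle\le0\}.$$

All these sets lie in $\mathbb B$, because $2+\sum_{j\le k}r_j<6$. Each step increases $F$ by at most $\kappa\,\omega(y_j)r_{j+1}^2$, so

$$F(y_k)-F(y_0)\le8v_n^{-1/2}\kappa s\sum_{j<k}r_j^{2-n/2}.$$

For $n\le4$, the sum is at most $k\le\log_2(2/r)$. For $n\ge5$, it is a decreasing geometric series, bounded by $Cr^{2-n/2}$. Finally, Eq. 10 gives $\omega(y_k)\lesssim s$. ∎

### 5.2. Bounding the pessimism

We prove Lem. 3 in four steps. We **1)** define $s$, **2)** restrict the draw to an $n$-dimensional slice, **3)** find a ball in that slice where the value is low, and **4)** move from there to a model of small width. Varying one marginal of the draw is also a device of Abeille et al. (2025) in linear bandits. The comparison in the last step adapts the use of a good action of small width by Agrawal & Goyal (2013).

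**Step 1.** Since $\sum_i\|w^i_\Theta\|_\nu^2=\|w_\Theta\|_\nu^2$, some index $i$ satisfies

$$m\,\mathbb E\big[\|w^i_{\widetilde\Theta}\|_\nu^2\,\mathbb 1_{\mathcal G}(\widetilde\Theta)\big]\le\mathbb E\big[\|w_{\widetilde\Theta}\|_\nu^2\,\mathbb 1_{\mathcal G}(\widetilde\Theta)\big]\le\rho/\tau .$$

Define

$$\omega_\Theta=[w_\Theta]+\sqrt m\,[w^i_\Theta],\qquad s(x)^2=\mathbb E\big[\omega_{\widetilde\Theta}(x)^2\,\mathbb 1_{\mathcal G}(\widetilde\Theta)\big].$$

Because $\|[f]\|_\nu\le2\|f\|_\nu$, Fubini's theorem gives $\|s\|_\nu^2\le16\rho/\tau$.

**Step 2.** Fix $x$. Put $u_*=\pi_*(x)$, $\phi_*=\phi(x,u_*)$ and $w_*=w(x,u_*)$. Choose a unit vector $e$ with $\beta V^{-1/2}\phi_*=w_*e$. Decompose

$$\eta^i=\eta^\perp+ey^{\mathsf T},\qquad y=(\eta^i)^{\mathsf T}e .$$

Then $y\sim\mathcal N(0,I_n)$ is independent of $\xi=(\eta^\perp,(\eta^j)_{j\ne i})$. Write $\Theta(y)$ for the drawn model as a function of $y$ with $\xi$ fixed. By Eq. 7 and Markov's inequality, each of the following conditions on $\xi$ fails with probability at most $1/4$:

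- every matrix in $\xi$ has norm at most $\gamma-6$;
- $\mathbb P_y(\Theta(y)\notin\mathcal G)\le4q$;
- $\mathbb E_y[\omega_{\Theta(y)}(x)^2\,\mathbb 1_{\mathcal G}(\Theta(y))]\le4s(x)^2$.

Fix a value of $\xi$ that satisfies all three. Then $\Theta(y)\in\mathcal E$ for every $y\in\mathbb B=\mathbb B(0,6)$. Set

$$F(y)=h_{\Theta(y)}(x),\qquad\omega(y)=\omega_{\Theta(y)}(x),\qquad G=\{y\in\mathbb B:\Theta(y)\in\mathcal G\}.$$

The Gaussian density is bounded below on $\mathbb B$, so $\mathrm{vol}(\mathbb B\setminus G)\lesssim q$ and $\int_G\omega^2\lesssim s(x)^2$. For $C_0$ large enough, $r^n\ge C_0q$ implies the volume condition of Lem. 2. By Lem. 1(b), its curvature condition holds with $\kappa=C/\sqrt m$.

**Step 3.** Write $\theta_*=\widehat\theta+\beta V^{-1/2}\eta_*$ and $y_*=\eta_*^{\mathsf T}e$, so that $\|y_*\|\le\|\eta_*\|\le1$. With $z=y-y_*$, the $i$-th parameter of $\Theta(y)$ satisfies

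$$\theta^i(y)^{\mathsf T}\phi_*=\theta_*^{\mathsf T}\phi_*+w_*z .$$

Use the decision $(u_*,i)$ in Eq. 3, together with $h_{\Theta(y)}\le h_*+D$. For $y\in\mathbb B$,

$$\begin{aligned}F(y)&\le c(x,u_*)+M_{\sigma(\theta_*^{\mathsf T}\phi_*+w_*z)}h_*+\mathcal MD\\&\le h_*(x)+\mathcal MD+w_*\langle g(x),z\rangle+C_1w_*^2\|z\|^2 .\end{aligned}\tag{11}$$

The second line is Taylor's formula, since $\sigma$ has derivative $I$ at $\theta_*^{\mathsf T}\phi_*$.

Choose a unit vector $\hat g$ with $g(x)=\|g(x)\|\hat g$, and let $\bar y=y_*-r\hat g$. Then $\|\bar y\|\le2$. On $\mathbb B(\bar y,r)$ we have $\|z\|\le2r$ and $\langle\hat g,z\rangle\le-\|z\|^2/(2r)$. There, the last two terms of Eq. 11 sum to at most

$$w_*\|z\|^2\Big(C_1B-\frac{\|g(x)\|}{2r}\Big)\le4C_1B^2r^2\,\mathbb 1\{r>c_0\|g(x)\|\},\qquad c_0=\frac1{2C_1B}.$$

**Step 4.** Lem. 2 now provides $y\in\mathbb B$ with $\omega(y)\lesssim s(x)$ and

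$$F(y)\le h_*(x)+\mathcal MD+Cr^2\,\mathbb 1\{r>c_0\|g(x)\|\}+C\frac{\Lambda(r)}{\sqrt m}s(x).$$

Applying Lem. 1(a) at $\Theta(y)$ gives

$$h_*(x)+D(x)=\sup_{\Theta'\in\mathcal E}h_{\Theta'}(x)\le F(y)+C\gamma\,\omega(y).$$

These two inequalities prove Lem. 3. The choices of $\xi$ and $y$ only establish a pointwise inequality, so they need not be measurable in $x$. ∎

### 5.3. Bounding the regret

**Proof of Lem. 4.** Let $\Theta\in\mathcal E$, and note that $\Theta_*\in\mathcal E$. With the operators of Sect. 5.1, $c(\cdot,\pi_\Theta(\cdot))=h_\Theta-Q_\Theta h_\Theta$. Hence

$$\Delta(\cdot,\pi_\Theta(\cdot))=(h_\Theta-h_*)+Q_\Theta(h_*-h_\Theta)+(Q_{\Theta_*}-Q_\Theta)h_*\le D+C\gamma[w_\Theta],$$

by Lem. 1(a), Prop. 1 and Eq. 9.

Given the draw and the preceding states, every state of the block has a law $P_\mu$ with $\|\mu\|\le S$. This includes the first state, because the draw precedes it. On the event $\widetilde\Theta\in\mathcal E\cap\mathcal G$, the conditional mean of $\Delta(x_t,u_t)$ is therefore at most $\mathcal PD+C\gamma\|w_{\widetilde\Theta}\|_\nu$. By Cauchy–Schwarz, $\mathbb E[\|w_{\widetilde\Theta}\|_\nu\mathbb 1_{\mathcal G}(\widetilde\Theta)]\le\sqrt{\rho/\tau}$. The complementary event has probability at most $q+1/T$, and $\Delta\lesssim1$ on it. ∎

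**Proof of Lem. 5.** For $t\in I_k$, let

$$Y_t=\frac{w(x_t,u_t)^2}{B^2}=\lambda\|\phi_t\|^2_{V_{t_k}^{-1}}\in[0,1],\qquad Z_k=\min\Big\{1,\sum_{t\in I_k}Y_t\Big\}.$$

Since $P_\mu\ge a\nu$, the mean of $Y_t$ given the draw and the preceding states is at least $a\|w_{\widetilde\Theta_k}\|_\nu^2/B^2$. We have $Z_k\ge1-\prod_te^{-Y_t}$ and $e^{-Y_t}\le1-Y_t/2$. By successive conditioning, the mean of $Z_k$ given the past and the draw is at least

$$1-\exp\Big(-\frac{a\tau\|w_{\widetilde\Theta_k}\|_\nu^2}{2B^2}\Big)\ge\frac a{4B^2}\min\big\{B^2,\tau\|w_{\widetilde\Theta_k}\|_\nu^2\big\}.$$

Averaging over the draw gives $\rho_k\lesssim\bar Z_k$.

On the other hand, $V_{t_k+1}\preceq2V_{t_k}$. Using $\min\{1,z\}\le2\log(1+z)$, and $1+\mathrm{Tr}A\le\det(I+A)$ for $A\succeq0$,

$$Z_k\le2\lambda\min\Big\{1,\sum_{t\in I_k}\|\phi_t\|^2_{V_{t_k+1}^{-1}}\Big\}\le4\lambda\log\frac{\det V_{t_{k+1}+1}}{\det V_{t_k+1}}.$$

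So $\sum_kZ_k\le4\lambda dL$, and Prop. 5 concludes. ∎

**Proof of Thm. 1.** Since $R_T\le2T$, we may assume $N\ge d^2L^2$. Work on the event of Prop. 4. In a given block, set

$$\bar\rho=\frac{\rho+1/T}{m},\qquad r=(C_0\bar\rho)^{1/n}.$$

Then $r^n\ge C_0q$ by Eq. 7. If $r\le1$, Lem. 3 and Props. 1 and 2 give

$$\mathcal PD\lesssim\gamma\sqrt{\rho/\tau}+\Lambda(r)\sqrt{\rho/(m\tau)}+r^2 .$$

For $n\le4$, we have $\Lambda(r)\lesssim L$. For $n\ge5$, the middle term is at most $r^2$, because $\rho/m\le r^n$. In both cases,

$$\mathcal PD\lesssim\sqrt d\,L\sqrt{\rho/\tau}+\bar\rho^{\,2/n}.$$

This also holds if $r>1$, since $D\le2/a$.

We have $q\le\bar\rho\lesssim1$, so $q+\bar\rho^{\,2/n}\lesssim\bar\rho^{\,\alpha}$. By Lem. 4, the conditional means of the block sums $\sum_{t\in I_k}\Delta(x_t,u_t)$ add up to at most a constant times

$$\sqrt d\,L\sum_k\sqrt{\tau\rho_k}+\tau\sum_k\bar\rho_k^{\,\alpha}+1\ \lesssim\ d^{3/2}L^2\sqrt T+T\Big(\frac{d^2L^2}N\Big)^\alpha .$$

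The last step uses Jensen's inequality over the $T/\tau$ blocks, on the event of Lem. 5.

Each block sum lies in $[0,C\tau]$. By Prop. 5, the same bound holds for the realized sums up to an additive $C\tau L$. This term is absorbed, since it equals $CL$ if $\tau=1$ and $CTL/N$ if $m=1$. By Azuma's inequality, the remaining terms of Eq. 6 are at most $C\sqrt{TL}$ with probability at least $1-\delta/4$. A union bound over the four events completes the proof. ∎

**Proof of Thm. 3.** We may assume $\mathcal I<\infty$, so that $g\ne0$ almost everywhere. Since $q=0$, Lem. 3 applies with $r(x)=\min\{1,c_0\|g(x)\|\}$, and its indicator vanishes. As $\|g\|\lesssim1$, we have $\Lambda(r(x))\lesssim\|g(x)\|^{2-n/2}$. By Cauchy–Schwarz and Prop. 1,

$$P_\mu\big(s\|g\|^{2-n/2}\big)\le\|s\|_\nu\Big(\int\|g\|^{4-n}\frac{\varphi_\mu^2}{\nu}\Big)^{1/2}\lesssim\sqrt{\rho\,\mathcal I}.$$

Prop. 2 gives $\mathcal PD\lesssim(\gamma+\sqrt{\mathcal I})\sqrt\rho$. Summing as in Thm. 1 proves the regret bound.

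For genericity, let $\tanh$ act on each coordinate, and define

$$\chi(x,u)=\tanh(x)-P_{\theta_*^{\mathsf T}\phi(x,u)}\tanh .$$

This map is bounded, Borel in $x$ and continuous in $u$. For the cost $c+\langle v,\chi\rangle$, the function $h_*+\langle v,\tanh\rangle$ solves Eq. 2 with the same minimizers, so we may keep the same $\pi_*$. The costate becomes $g(x)+H(x)v$, where $H(x)$ is diagonal. Its entries have the form $\mathbb E\cosh^{-2}(\mu[j]+\epsilon[j])$ with $\|\mu\|\le S$, so they lie in $[1/C,1]$. Therefore

$$\int_{\|v\|\le1}\|g(x)+H(x)v\|^{4-n}dv\lesssim\int_{\mathbb B(g(x),1)}\|z\|^{4-n}dz\lesssim1$$

uniformly in $x$. By Fubini's theorem, $\mathcal I$ is finite for almost every such $v$. ∎

### 5.4. Lower bounds

**Proof of Thm. 2.** We take $d=1$. For larger $d$, pad the features with zeros.

Let $\mathcal U=\{0,1\}$, $\phi(x,u)=u$ and $\theta_*^{\mathsf T}=b$, with $\|b\|\le1$ to be chosen. This is a linear system with an on–off actuator. Set

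$$r=(2N)^{-1/n},\qquad\psi(x)=e^{-\|x\|^2/2},\qquad\Psi(\mu)=P_\mu\psi=2^{-n/2}e^{-\|\mu\|^2/4},$$

and define costs in $[-1,1]$ by

$$c(x,0)=\Psi(b)-\psi(x-b),\qquad c(x,1)=2^{-n/2}e^{-r^2/4}-\psi(x-b).$$

In every model, control $0$ has drift $0$, and control $1$ has drifts $\mu_i$ that do not depend on the state. For $h(x)=-\psi(x-b)$, the objective in Eq. 2 equals $h(x)$ at $u=0$. At $(1,i)$ it equals

$$h(x)+2^{-n/2}\big(e^{-r^2/4}-e^{-\|\mu_i-b\|^2/4}\big).$$

Thus $h$ solves Eq. 2 for every model, and control $1$ is a minimizer only if some $\mu_i$ lies within distance $r$ of $b$. In the true system,

$$\Delta(x,0)=2^{-n/2}(1-e^{-r^2/4})\ge2^{-n/2}r^2/8 .$$

Run the sampler on the history $u_t=0$, $x_t=\epsilon_t$. It produces at most $N$ drifts, whose joint law does not depend on $b$. If $b$ is uniform in the unit ball, the probability that one of them lies within distance $r$ of $b$ is at most $Nr^n=1/2$. Hence there is a fixed $b$ for which, with probability at least $1/2$, none does.

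On this event, induction on $t$ shows that the actual run, with the same noise and private randomness, coincides with that history. It therefore applies control $0$ throughout. Since $\Delta\ge0$ and $h$ has oscillation at most one, Eq. 6 gives

$$\mathbb ER_T\ge\frac T2\cdot\frac{2^{-n/2}r^2}{8}-1,$$

which is the first claim.

The second claim is the standard two-point argument. Let $\mathcal U=\{-1,1\}$, $\phi(x,u)=u$ and $c(x,u)=\mathrm{sign}(x[1])$. Take $\theta_*^{\mathsf T}=\pm\varepsilon e_1$, where $e_1$ is the first basis vector and $\varepsilon=1/(2\sqrt T)$. Then $h_*$ equals the cost up to a constant. The two systems have opposite optimal controls, and the wrong control has $\Delta=2\,\mathbb P(|\epsilon[1]|\le\varepsilon)\ge\varepsilon$.

The two trajectory laws have Kullback–Leibler divergence at most $2T\varepsilon^2=1/2$, hence total variation distance at most $1/2$. Averaged over the two systems, each control is therefore wrong with probability at least $1/4$. By Eq. 6, one of the systems has $\mathbb ER_T\ge T\varepsilon/4-2$. ∎

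**Proof of Cor. 1.** The upper bound follows from Thm. 1 and $R_T\le2T$. For $n\ge2$, the lower bound is Thm. 2. For $n=1$, the term $T/N$ matters only when $m=1$, where it equals $\tau$. The first block then uses a single draw. Applying the first argument above to that block, with budget one, gives $\mathbb ER_T\ge\tau/C-1$. ∎

## 6. Discussion

**The role of the dimension.** Abeille & Lazaric (2018) observe that, for stacked scalar LQ systems, enlarging the sampling distribution offsets the effect of the dimension. This works when the favourable draws resemble a half-space. If the optimal control steers the next state to a strict minimum of the smoothed value, the costate vanishes. The draws that favour this control can then form a small ball, which a wider distribution hits less often. Thm. 2 shows that this effect is unavoidable, and Thm. 1 shows that nothing worse can occur. In an LQ problem the costate is linear in $x$, and the integral in Thm. 3 is finite whenever the closed-loop matrix is invertible. This is consistent with the positive LQ results.

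**Perturbing the cost.** The loss for $n\ge5$ is due to the sample-and-plan scheme, and not to the statistical difficulty of the class. Randomizing the cost, as Wang & Li (2023) do in episodic problems, removes it.

**Proposition 6.** *Run Alg. 1 with $m=1$, but in block $k$ plan with the cost $c+\mathrm{clip}(\vartheta_k^{\mathsf T}\phi)$. Here $\vartheta_k\sim\mathcal N(0,\beta^2V_{t_k}^{-1})$ is drawn independently, and $\mathrm{clip}$ is the projection onto $[-1,1]$. For every $n$, with probability at least $1-\delta$,*

$$R_T\lesssim d^{3/2}L^2\sqrt T+d^2L^2\tau .$$

*Proof.* Treat $(\theta,\vartheta)$ as a $d\times(n+1)$ parameter with estimate $(\widehat\theta,0)$ and true value $(\theta_*,0)$. Prop. 3 holds with $\|h_\Theta\|_\infty\le2/a$. Eq. 7 and Lem. 5 are unchanged. The proofs of Lem. 1(a) and Lem. 4 acquire a cost difference of at most $2\gamma w_\Theta$, so both statements still hold.

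Choose a slice as in Steps 1 and 2 of Sect. 5.2, now with coordinates $(y,y')\in\mathbb R^n\times\mathbb R$. The argument for the first line of Eq. 11, followed by Prop. 1, gives

$$F(y,y')\le h_*(x)+\mathcal MD+C_2w_*\|y-y_*\|+\mathrm{clip}(w_*y')$$

for some $C_2\ge1$. Consider the set where $\|y-y_*\|\le1/(C_2B)$ and $-2\le y'\le-1$. On it, $\mathrm{clip}(w_*y')\le-w_*/B$, so the last two terms have nonpositive sum. This set lies in the ball of radius $6$, and its Gaussian measure is at least a constant $p_0>0$.

If $q\le p_0/8$, the set contains a point with $\omega^2\le8s(x)^2/p_0$. Lem. 1(a) then gives $D\le\mathcal MD+C\gamma s$. If $q>p_0/8$, then $D\lesssim q$. In both cases $\mathcal PD\lesssim\gamma\sqrt{\rho/\tau}+\rho$, and we sum as in the proof of Thm. 1. ∎

**Limitations and open questions.** Our upper bounds are polynomial in $d$, but their constants grow at least exponentially in $n$ and $S^2$. The dependence on $S$ arises because the proof relies on the noise to reach every region of the state space. We also assume exact planning. Bounded features exclude unsaturated LQ systems, so our theorems complement the LQ results and do not contain them. Finally, as is usual for minimax bounds, the hard system in Thm. 2 depends on the budget. We do not know whether a single system with finitely many features can force a regret exponent above $1/2$ for per-step TS. By Thms. 1 and 3, it would need $n\ge5$ and $\mathcal I=\infty$.

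## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. In *NIPS*, 2011.

Abeille, M. and Lazaric, A. Thompson sampling for linear-quadratic control problems. In *AISTATS*, 2017.

Abeille, M. and Lazaric, A. Improved regret bounds for Thompson sampling in linear quadratic control problems. In *ICML*, 2018.

Abeille, M., Janz, D., and Pike-Burke, C. When and why randomised exploration works (in linear bandits). In *ALT*, 2025.

Agrawal, S. and Goyal, N. Thompson sampling for contextual bandits with linear payoffs. In *ICML*, 2013.

Agrawal, S. and Jia, R. Optimistic posterior sampling for reinforcement learning: worst-case regret bounds. In *NIPS*, 2017.

Aliprantis, C. D. and Border, K. C. *Infinite Dimensional Analysis*. Springer, 3rd edition, 2006.

Asmuth, J., Li, L., Littman, M. L., Nouri, A., and Wingate, D. A Bayesian sampling approach to exploration in reinforcement learning. In *UAI*, 2009.

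Chowdhury, S. R. and Gopalan, A. Online learning in kernelized Markov decision processes. In *AISTATS*, 2019.

Flynn, H., Watson, J., Posner, I., and Peters, J. Posterior sampling reinforcement learning with Gaussian processes for continuous control: sublinear regret bounds for unbounded state spaces. arXiv:2603.08287, 2026.

Hamidi, N. and Bayati, M. On worst-case regret of linear Thompson sampling. arXiv:2006.06790, 2020.

Kakade, S., Krishnamurthy, A., Lowrey, K., Ohnishi, M., and Sun, W. Information theoretic regret bounds for online nonlinear control. In *NeurIPS*, 2020.

Kargin, T., Lale, S., Azizzadenesheli, K., Anandkumar, A., and Hassibi, B. Thompson sampling achieves $\widetilde O(\sqrt T)$ regret in linear quadratic control. In *COLT*, 2022.

Muehlebach, M., He, Z., and Jordan, M. I. The sample complexity of online reinforcement learning: a multi-model perspective. arXiv:2501.15910, 2025.

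Osband, I. and Van Roy, B. Model-based reinforcement learning and the eluder dimension. In *NIPS*, 2014.

Ross, S. M. Arbitrary state Markovian decision processes. *Annals of Mathematical Statistics*, 39(6), 1968.

Sukhija, B., Treven, L., Dörfler, F., Coros, S., and Krause, A. NeoRL: efficient exploration for nonepisodic RL. In *NeurIPS*, 2024.

Wang, L. and Li, P. Exploration in model-based reinforcement learning with randomized reward. arXiv:2301.03142, 2023.

Zhang, T. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*, 4(2), 2022.
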